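\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathcal R}
\newcommand{\dZ}{\partial_Z}
\newcommand{\jp}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Wave PDEs with Subquadratic Degeneracy:\\ Backstepping at Any Rate and Its Overshoot}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study boundary stabilization of $u_{tt}=(au_x)_x+bu_t+cu+d\sqrt a\,u_x$, where $a$ may vanish at the uncontrolled end. We assume that $xa'/a$ is bounded, with upper limit less than $2$ at that end, and that $b,c,d$ are bounded. For every rate $\lambda$ we construct an invertible Volterra transformation onto a uniformly damped string. This extends a theorem of Krstic for the heavy chain, where $a=x$ and $b=c=d=0$. The overshoot is $e^{2L\lambda}$ up to a power of $\lambda$, with $L$ the transit time, and no control has a smaller exponent. When $a$ behaves like $x^\mu$ with $0<\mu<2$, we find the overshoot up to a constant factor and show that no control improves its order. For the chain the order is $e^{4\lambda}\sqrt{\ln\lambda}$. For the same power-like coefficients, finite-time stabilization in the energy space by static linear feedback is possible exactly when $1<\mu<3/2$, and hence not for the chain.
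\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem and literature}

A string with a free tip at $x=0$ is driven by a force $F$ at $x=1$:
\begin{gather}
u_{tt}=\bigl(a(x)u_x\bigr)_x+b(x)u_t+c(x)u+d(x)\sqrt{a(x)}\,u_x,\qquad 0<x<1,\label{eq:plant}\\
(au_x)(0^+,t)=0,\qquad u_x(1,t)=F(t).\label{eq:bc}
\end{gather}
Throughout, $b,c,d\in L^\infty(0,1)$ are real and of any sign and size. The coefficient $a$ is positive and locally Lipschitz on $(0,1]$, is normalized by $a(1)=1$, and satisfies
\begin{equation}\label{eq:A}
\theta:=\frac{xa_x}{a}\in L^\infty(0,1),\qquad \theta\le\bar\mu<2\ \text{ a.e. near }x=0 .
\end{equation}
We say that $a$ has \emph{order} $\mu\in(0,2)$ if in addition $\int_0^1|\theta-\mu|\,dx/x<\infty$. An example is $x^\mu$ times a positive Lipschitz function on $[0,1]$. A hanging chain with any positive Lipschitz density has order $1$, when $x$ is taken to be the mass below a point. The transit time is $L=\int_0^1a^{-1/2}dx$.

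Krstic \cite{K} treats the uniform heavy chain, for which $a=x$, $b=c=d=0$ and $L=2$. He maps it by a Volterra transformation to a chain damped at a chosen rate $\lambda$, and bounds the closed loop by $M_\lambda e^{-\lambda t}$. Three matters remain open there. The kernels come from a power series that uses the exact form of the coupling. The overshoot $M_\lambda$ has no upper estimate, and only $M_\lambda\gtrsim e^{2\lambda}$ is noted. Finally, finite-time feedback is expected, without proof, to be ill-posed on the energy space.

Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} prove observability, and decay under a boundary damper, when $\sup|\theta|<2$ and $b=c=d=0$. They also show that observability fails for $a=x^\mu$ with $\mu\ge2$, where $L=\infty$. Their damper does not assign the rate. Gramian methods \cite{Kom,Urq} turn observability into an assigned rate, but they do not give a Volterra transformation. Volterra designs for anti-damped strings and $2\times2$ systems \cite{SCK,CVKB} need bounded couplings. The general Fredholm designs \cite{HL,GHMXZ}, the second of which estimates the cost in $\lambda$, need eigenvalues that grow superlinearly, and this excludes strings. Sharp orders of the least overshoot for finite-dimensional systems are given in \cite{QW}.

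In spectral theory, Volterra operators that carry the regular solutions of one equation to those of another are called transformation operators. For perturbed Bessel and radial Dirac equations see \cite{Hol,KT,KST} and the references there. The leading singularity in those works is an exact power, whereas \eqref{eq:A} allows $\theta$ to have neither a limit nor a derivative.

\subsection{Idea of the design}

For $\lambda,c_0>0$ the target is
\begin{equation}\label{eq:target}
\psi_{tt}+2\lambda\psi_t+\lambda^2\psi=(a\psi_x)_x,\qquad (a\psi_x)(0^+,t)=0,\qquad \psi_x(1,t)=-c_0\psi(1,t).
\end{equation}
Four ingredients are taken from \cite{K}: this target, a first-order form that carries the displacement, an exponential multiplier in front of the Volterra operator, and the observation that the transformation translates the spectral parameter.

We take the last property as the definition. If the terms to be removed vanish near the tip, the kernel is obtained by integrating along characteristics, where the energy flux bounds every integral. In general we cut those terms into dyadic pieces. The piece at travel time $\rho$ from the tip creates a kernel of squared norm $O(\rho)$. On the way to travel time $r$, the singular coupling amplifies this by at most $(r/\rho)^\gamma$. Condition \eqref{eq:A} gives $\gamma<1$, so the pieces can be summed.

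\subsection{Contributions}

\begin{enumerate}
\item \emph{Volterra backstepping assigns any rate under \eqref{eq:A}, with arbitrary bounded anti-damping, reaction and drift} (Theorem~\ref{thm:rapid}). With the pinned tip of Remark~\ref{rem:pin}, this includes every coefficient treated in \cite{ACL}.
\item \emph{The kernels exist without analyticity and without a Frobenius exponent at the tip} (Theorem~\ref{thm:kernel}). Any bounded measurable matrix can be removed from the singular $2\times2$ system.
\item \emph{The overshoot has the optimal exponent, and for coefficients of order $\mu$ it is optimal up to a constant factor} (Theorem~\ref{thm:over}). The comparison is with all controls, including open-loop ones. In particular, the feedback of \cite{K} has overshoot of order $e^{4\lambda}\sqrt{\ln\lambda}$, and this order cannot be lowered.
\item \emph{For coefficients of order $\mu$, static linear feedback achieves finite time exactly when $1<\mu<3/2$} (Theorem~\ref{thm:finite}). For this class of feedbacks, the case $\mu=1$ proves the expectation of \cite{K}.
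\end{enumerate}

\section{Energy and Riemann variables}\label{sec:energy}

Fix $c_0>0$. The energy space $H$ consists of the pairs $(u,v)$, with $u$ locally absolutely continuous on $(0,1]$, for which
\[
\|(u,v)\|_H^2=\int_0^1\bigl(a|u_x|^2+|v|^2\bigr)dx+c_0|u(1)|^2<\infty .
\]
Spaces are complexified when needed. We write $\jp s=1+|s|$, and $\asymp$ for a two-sided bound with positive constants. The plant operator, with no condition at $x=1$, is
\begin{gather*}
\mathcal P(u,v)=\bigl(v,\ (au_x)_x+bv+cu+d\sqrt a\,u_x\bigr),\\
D(\mathcal P)=\bigl\{(u,v)\in H:\ (v,(au_x)_x)\in H,\ (au_x)(0^+)=0\bigr\}.
\end{gather*}

\begin{definition}
A \emph{motion} is a function $\mathbf u\in C([0,\infty);H)$ such that, for all $t$, $\int_0^t\mathbf u\in D(\mathcal P)$ and $\mathbf u(t)-\mathbf u(0)=\mathcal P\int_0^t\mathbf u$. It is a mild solution of the plant with the force left unspecified.
\end{definition}

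We use the travel time $r=\int_0^xa^{-1/2}\in(0,L]$, and primes denote $\partial_r$. Put
\[
Z=\sqrt a,\qquad p=\frac{Z'}{2Z},\qquad m(r)=\int_0^rZ,\qquad \dZ w=\frac{(Zw)'}{Z}.
\]
Then $Z(L)=1$, $dx=Z\,dr$, $u'=\sqrt a\,u_x$ and $(au_x)_x=\dZ u'$.

\begin{lemma}[Coupling]\label{lem:coupling}
$L$ is finite, and there are $\gamma\in[0,1)$ and a splitting $p=p_0+q$ with
\begin{equation}\label{eq:H}
m\asymp rZ,\qquad |p|+|p_0|+r|p_0'|\le\frac Cr,\qquad
\exp\Bigl(2\int_y^r|q|\Bigr)\le C\Bigl(\frac ry\Bigr)^\gamma\quad(y\le r).
\end{equation}
If $a$ has order $\mu$, one can take $\gamma=0$, and $Z\asymp r^{2\kappa}$ with $\kappa=\mu/(4-2\mu)$.
\end{lemma}

\begin{proof}
Near $0$ we have $a\ge C^{-1}x^{\bar\mu}$. Hence $L<\infty$, and $g=x/\sqrt a$ tends to $0$ at the tip. The derivative $g'=1-\theta/2$ is bounded, and near the tip it is at least $\epsilon_0=1-\bar\mu/2>0$. So $g\asymp r$. Also $m=x=gZ$ and $p=\theta/(4g)$.

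Take $p_0=\bar\mu/(4g)$, which satisfies the stated bounds. Near the tip,
\[
2|q|=\frac{\bar\mu-\theta}{2g}=\frac{g'}g-\frac{\epsilon_0}g\le\frac{g'}g-\frac{\epsilon_0}{Cr},
\]
and integration gives the last bound with some $\gamma<1$. If $a$ has order $\mu$, take $p_0=\mu/(4g)$ instead. Then $\int|q|\,dr=\int|\theta-\mu|\,dx/(4x)<\infty$, $a\asymp x^\mu$ and $r\asymp x^{1-\mu/2}$.
\end{proof}

Only the conclusions of this lemma are used below. The Riemann variables of a pair $(u,w)$ are denoted by
\[
z=(\xi,\eta)=[u,w]:=\sqrt{Z/2}\;(w+u,\ w-u),\qquad |z|^2=Z\bigl(|u|^2+|w|^2\bigr).
\]
Let $X=L^2(0,L)^2$ with norm $\|\cdot\|$, and let $\|\cdot\|_r$ be the norm of $L^2(0,r)^2$. Define
\[
Az=[\dZ w,\,u']=\Sigma z'+pJz,\qquad
\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\]
on the space
\[
\D=\{z\in X:\ Az\in X,\ (Zw)(0^+)=0\},\qquad \|z\|_\D^2=\|Az\|^2+c_0|u(L)|^2 .
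\]
On $\D_2=\{z\in\D:Az\in\D\}$ put $\mathcal Bz=u'(L)+c_0u(L)$ and $\mathcal Cz=(\dZ w)(L)$. For a bounded matrix function $Q(r)$, a \emph{solution} of $\dot z=(A+Q)z$ is understood to be continuous in $\D$ and $C^1$ in $X$.

\begin{lemma}[Energy identities]\label{lem:energy}
\leavevmode
\begin{enumerate}
\item[(a)] The map $z\mapsto(Az,\sqrt{c_0}\,u(L))$ is unitary from $\D$ onto $X\oplus\mathbb C$, and $\D$ embeds compactly in $X$. For $z,\tilde z\in\D$, both $r|z|^2$ and $Zu\tilde w$ tend to $0$ at the tip.
\item[(b)] For $z,\tilde z\in\D_2$,
\begin{equation}\label{eq:green}
\jp{Az,\tilde z}_\D+\jp{z,A\tilde z}_\D=\mathcal Bz\,\overline{\mathcal C\tilde z}+\mathcal Cz\,\overline{\mathcal B\tilde z}.
\end{equation}
The restriction $A_0$ of $A$ to $\ker\mathcal B$ is skew-adjoint on $\D$ and has a compact inverse. The orbits of $U(t)=e^{tA_0}$ solve $\dot z=Az$.
\item[(c)] Solutions of $\dot z=Az$ satisfy, for $0\le t<r\le L$,
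\begin{equation}\label{eq:cone}
\begin{aligned}
\|z(t)\|_{r-t}^2+2\int_0^t|\eta(r-\tau,\tau)|^2d\tau&=\|z(0)\|_r^2,\\
\|z(-t)\|_{r-t}^2+2\int_0^t|\xi(r-\tau,-\tau)|^2d\tau&=\|z(0)\|_r^2 .
\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inverse map is given by $u=u(L)-\int_r^Lu'$ and $w=Z^{-1}\int_0^rZ\,\dZ w$. On $L^2(Z\,dr)$, both integral operators have squared Hilbert--Schmidt norm $\int_0^Lm/Z<\infty$. The limits follow from
\[
Z|w|^2\le\frac mZ\|Az\|^2\le Cr\|Az\|^2,\qquad
rZ|u|^2\le C\int_{r/2}^rZ\bigl(|u|^2+|u'|^2\bigr)\to0 .
\]

(b) By (a), $\jp{Az,\tilde z}+\jp{z,A\tilde z}=(u\overline{\tilde w}+w\overline{\tilde u})(L)$ in $X$. Applying this to $Az$ and $A\tilde z$ gives \eqref{eq:green}, so $A_0$ is skew-symmetric. For $f\in\D$, the equation $Az=f$ determines $z$ up to a constant in $u$, and $\mathcal Bz=0$ fixes the constant. Thus $A_0$ is bijective, hence skew-adjoint. Its inverse is compact by (a). Finally $U(t)z-z=\int_0^tAU(\tau)z\,d\tau$ in $X$.

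(c) The function $\|z(t)\|_r^2$ has partial derivatives $|\xi|^2+|\eta|^2$ in $r$ and $|\xi|^2-|\eta|^2$ in $t$, evaluated at $(r,t)$. Integrate along the two characteristics.
\end{proof}

\begin{lemma}[Riemann form of the plant]\label{lem:riemann}
There are an isomorphism $\R:H\to\D$ and a bounded real matrix $Q(r)$, with diagonal entries $(b+d)/2$ and $(b-d)/2$, such that $\R$ maps $D(\mathcal P)$ onto $\{z\in\D:(A+Q)z\in\D\}$ and $\R\mathcal P=(A+Q)\R$. Motions correspond exactly to solutions of $\dot z=(A+Q)z$.
\end{lemma}

\begin{proof}
Choose a constant $\nu\ge0$ with $\nu^2-\nu b-c\ge0$, taking $\nu=0$ if $c=0$. With $Z_d=Z\exp\int_0^rd$, solve
\[
\phi(r)=1+\int_0^r\frac1{Z_d(y)}\int_0^yZ_d\,(\nu^2-\nu b-c)\,\phi\ dy
\]
by successive approximations. They converge because $m/Z\le Cr$, and they give $\phi\ge1$ and $\phi'=O(r)$. Hence $\chi=-\phi'/\phi$ is $O(r)$ and satisfies
\begin{equation}\label{eq:ric}
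\dZ\chi+(d-\chi)\chi=c+\nu(b-\nu).
\end{equation}
Define $\R(u,v)=[u,w]$, where
\[
\dZ w+(d-\chi)w+(b-\nu)u=v,\qquad (Zw)(0^+)=0 .
\]
A bounded integrating factor and Lemma~\ref{lem:energy}(a) show that $\R$ is an isomorphism. Set
\[
Q[u,w]=\bigl[(b-\nu)u+(d-\chi)w,\ \chi u+\nu w\bigr].
\]
In the variables $(\xi,\eta)$ this matrix has the stated diagonal.

We have $(A+Q)\R(u,v)=[v,w_1]$ with $w_1=u'+\chi u+\nu w$. By \eqref{eq:ric}, $\dZ\chi$ is bounded, and $Z\chi u\to0$ at the tip by Lemma~\ref{lem:energy}(a). So $[v,w_1]\in\D$ if and only if $(u,v)\in D(\mathcal P)$. In that case \eqref{eq:ric} gives
\[
\dZ w_1+(d-\chi)w_1+(b-\nu)v=\dZ u'+bv+cu+du',
\]
which is the intertwining. The last claim follows by applying it to $\int_0^t\mathbf u$, since $A+Q$ is bounded from $\D$ to $X$.
\end{proof}

The modes of $A+Q$ solve the ordinary differential equation
\begin{equation}\label{eq:ode}
\Phi'=\Sigma(s-pJ-Q)\Phi,\qquad s\in\mathbb C .
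\end{equation}
Let $G_s^Q(r,y)$ be its transfer matrix from $y$ to $r$. The superscript is dropped when $Q=0$. The next lemma is proved in the Appendix.

\begin{lemma}[Modes]\label{lem:modes}
Let $Q,\tilde Q$ range over a bounded set of $L^\infty$ matrices. There is $c_1\in(0,L]$ such that the following hold uniformly, with $\rho_s=c_1/\jp s$.
\begin{enumerate}
\item[(a)] The kernel of $A+Q-s$ in $\D$ is spanned by one function $\Phi_s^Q=[u,w]$ with $u(0^+)=1$, which is entire in $s$. On $(0,\rho_s]$ it satisfies $|(u,w)-(1,0)|\le\frac12$. For $r\le\min(\rho_s,\rho_{\tilde s})$,
\begin{equation}\label{eq:lip}
|\Phi_s^Q(r)-\Phi_{\tilde s}^{\tilde Q}(r)|\le Cr\sqrt{Z(r)}\,\bigl(|s-\tilde s|+\|Q-\tilde Q\|_\infty\bigr).
\end{equation}
With $Q_\rho=Q1_{(\rho,L)}$, we have $\Phi_s^{Q_\rho}(r)\to\Phi_s^Q(r)$ as $\rho\to0$, for all $s$ and $r$.
\item[(b)] For $\rho_s/2\le y\le r\le L$,
\begin{equation}\label{eq:G}
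|G_s^Q(r,y)^{\pm1}|\le C(r/y)^{\gamma/2}e^{|\Re s|(r-y)} .
\end{equation}
\item[(c)] For real $\omega$, $\|\Phi_{i\omega}\|_\D\asymp\jp\omega|\Phi_{i\omega}(L)|$. If $a$ has order $\mu$, then $|\Phi_{i\omega}|\le C\sqrt Z$ and
\begin{equation}\label{eq:power}
\|\Phi_{i\omega}\|_\D\asymp\jp\omega^{1-\kappa},\qquad
\|\Phi_s\|_\D+|\mathcal B\Phi_s|+|\mathcal C\Phi_s|\le C\jp s^{1-\kappa}e^{L|\Re s|}.
\end{equation}
\end{enumerate}
\end{lemma}

Let $i\omega_n$ be the eigenvalues of $A_0$, and let $\alpha_n=\|\Phi_{i\omega_n}\|_\D$. The functions $f_n=\Phi_{i\omega_n}/\alpha_n$ form an orthonormal basis of $\D$. In particular, the span of the $\Phi_s$ is dense in $\D$ and in $X$. Put $\sigma_n=|\omega_n|/\alpha_n$ and $e_n=\sigma_n\Phi_{i\omega_n}$, which is $Af_n$ up to a unimodular factor. By Lemma~\ref{lem:energy}(a),
\begin{equation}\label{eq:frame}
\sum_n|\jp{z,e_n}|^2=\|z\|^2,\qquad z\in X .
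\end{equation}

\section{Controller and closed-loop stability}\label{sec:control}

Let $Q$ be the matrix of Lemma~\ref{lem:riemann}. Theorem~\ref{thm:kernel} below, applied to $Q+\lambda I$, provides the transformation
\begin{equation}\label{eq:T}
(\T_\lambda z)(r)=e^{\frac12\int_0^rd}\begin{pmatrix}e^{\Lambda(r)}&0\\0&e^{-\Lambda(r)}\end{pmatrix}
\Bigl(z(r)-\int_0^rK_\lambda(r,y)z(y)\,dy\Bigr),
\end{equation}
where $\Lambda(r)=\lambda r+\frac12\int_0^rb$. Define bounded functionals $I_1,I_2$ on $X$ by
\[
\int_0^LK_\lambda(L,y)z(y)\,dy=\tfrac1{\sqrt2}\bigl(I_2z+I_1z,\ I_2z-I_1z\bigr).
\]
For $(u,v)\in H$, let $z=[u,w]=\R(u,v)$ and
\[
\tilde z=(A+Q+\lambda)z=[v+\lambda u,\ u'+\chi u+(\nu+\lambda)w].
\]
The distributed part of the feedback is
\begin{align*}
\ell_\lambda(u,v)={}&I_2\tilde z+c_0I_1z-(\chi(L)+c_0)u(L)-(\nu+\lambda)w(L)\\
&+\tanh\Lambda(L)\,\bigl(I_1\tilde z+c_0I_2z-\lambda u(L)-c_0w(L)\bigr).
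\end{align*}
It is a bounded functional on $H$.

\begin{theorem}[Rapid stabilization]\label{thm:rapid}
Assume \eqref{eq:A}, let $b,c,d\in L^\infty$, and let $\lambda,c_0>0$. Under the force
\begin{equation}\label{eq:law}
u_x(1,t)=-\tanh\Bigl(\lambda L+\frac12\int_0^1\frac{b\,dx}{\sqrt a}\Bigr)u_t(1,t)+\ell_\lambda(u,u_t),
\end{equation}
the plant \eqref{eq:plant}--\eqref{eq:bc} generates a $C_0$ semigroup $S_\lambda$ on $H$. The isomorphism $\T_\lambda\R:H\to\D$ carries it to the target \eqref{eq:target}, and
\begin{equation}\label{eq:sim}
S_\lambda(t)=e^{-\lambda t}(\T_\lambda\R)^{-1}U(t)\,\T_\lambda\R .
\end{equation}
In particular, $M_\lambda:=\sup_{t\ge0}e^{\lambda t}\|S_\lambda(t)\|$ is finite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:riemann} and Theorem~\ref{thm:kernel}, $\T_\lambda\R$ maps $D(\mathcal P)$ onto $\D_2$ and conjugates $\mathcal P$ to $A-\lambda$. Let $(u,v)\in D(\mathcal P)$ and $\T_\lambda z=[\psi,\varpi]$. Then $[\dZ\varpi,\psi']=\T_\lambda\tilde z$.

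On the pair $(u,w)$, the diagonal matrix in \eqref{eq:T} acts with entries $\cosh\Lambda$ on the diagonal and $\sinh\Lambda$ off it. Evaluating \eqref{eq:T} at $r=L$, for $z$ and for $\tilde z$, therefore gives
\[
\mathcal B\T_\lambda z=\psi'(L)+c_0\psi(L)
=e^{\frac12\int_0^Ld}\cosh\Lambda(L)\,\bigl(u'(L)+\tanh\Lambda(L)\,v(L)-\ell_\lambda(u,v)\bigr).
\]
So \eqref{eq:law} is the condition $\mathcal B\T_\lambda z=0$, and the restriction of $\mathcal P$ to the states satisfying it is similar to $A_0-\lambda$. This proves \eqref{eq:sim}. Along orbits of $A_0-\lambda$ we have $(\partial_t+\lambda)^2\psi=\dZ\psi'$, with the boundary conditions of \eqref{eq:target}.
\end{proof}

\begin{remark}\label{rem:same}
For the uniform chain, $Q=0$ and $\T_\lambda\Phi_s=\Phi_{s+\lambda}$. The transformation of \cite[Proposition~1]{K} has the same property. By density the two coincide, and \eqref{eq:law} is the feedback of \cite{K}.
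\end{remark}

\begin{remark}\label{rem:pin}
For $\bar\mu<1$, the tip is pinned in \cite{ACL}: $u(0,t)=0$. With $d=0$, Theorems~\ref{thm:rapid} and \ref{thm:over}(a) cover this case too, after a substitution. Let $\varphi=\int_0^rZ^{-1}\big/\int_0^LZ^{-1}$, $u=\varphi\tilde u$ and $\tilde Z=Z\varphi^2$. Then
\[
\dZ u'=\varphi\,\partial_{\tilde Z}\tilde u',\qquad
Z|u'|^2=\tilde Z|\tilde u'|^2+\varphi'(L)\bigl(\varphi|\tilde u|^2\bigr)' .
\]
By Cauchy--Schwarz, $\varphi|\tilde u|^2\to0$ at the tip if either $u$ is pinned and has finite energy, or $\int\tilde Z|\tilde u'|^2<\infty$. The free-tip condition for $\tilde u$ is automatic, since $1/\tilde Z\notin L^1$. So the pinned problem is the free problem for $\tilde Z$, with $c_0+\varphi'(L)$ in place of $c_0$.

It remains to check \eqref{eq:H} for $\tilde Z$. We have $\varphi/\varphi'=\sqrt a\int_0^xdx/a\asymp r$, and $(\varphi/\varphi')'=1+2p\varphi/\varphi'$ is bounded. The new coupling is $p+\varphi'/\varphi$, so its extra term can be put in $p_0$. Also $\int_0^r\tilde Z\asymp\varphi^2m\asymp r\tilde Z$.
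\end{remark}

\section{Kernels}\label{sec:kernels}

In this section $Q$ is any bounded measurable $2\times2$ matrix, and constants may depend on it. Put
\[
W(r)=\operatorname{diag}\bigl(e^{\int_0^rQ_{11}},\ e^{-\int_0^rQ_{22}}\bigr).
\]

\begin{theorem}[Kernel existence and invertibility]\label{thm:kernel}
Under \eqref{eq:H}, there is a unique bounded operator $\T$ on $X$ with $\T\Phi_s^Q=\Phi_s$ for all $s$. It is an automorphism of $X$ and of $\D$, it is real if $Q$ is real, and $\T(A+Q)=A\T$ on $\D$. Moreover
\[
(\T z)(r)=W(r)\Bigl(z(r)-\int_0^rK(r,y)z(y)\,dy\Bigr),\qquad \int_0^r|K(r,y)|^2dy\le Cr .
\]
The bound holds at every $r\in(0,L]$, and so does the formula when $z\in\D$.
\end{theorem}

The proof follows two lemmas. Since $W=I+O(r)$, multiplication by $W$ preserves the tip condition, by Lemma~\ref{lem:energy}(a). It is an automorphism of $\D$, and
\[
W(A+Q)W^{-1}=A+N,\qquad N=p\,(WJW^{-1}-J)+W(Q-\operatorname{diag}Q)W^{-1}.
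\]
The matrix $N$ is bounded and off-diagonal, and $W\Phi_s^Q=\Phi_s^N$. Let $N_\rho=N1_{(\rho,L)}$.

\subsection{Perturbations that vanish near the tip}

\begin{lemma}[Truncated kernel]\label{lem:trunc}
For $0<\rho\le r\le L$ there is a bounded operator $k_\rho(r):X\to\mathbb C^2$, depending only on the restriction of its argument to $(0,r)$, such that
\[
k_\rho(r)\Phi_s=\Phi_s^{N_\rho}(r)-\Phi_s(r)\qquad\text{for all }s .
\]
For $2\rho\le L$, its Hilbert--Schmidt norm satisfies $\|k_\rho(2\rho)\|_{\rm HS}^2\le C\rho$.
\end{lemma}

\begin{proof}
Let $\Pi_\pm=(I\pm\Sigma)/2$ and $V=\Sigma(pJ+N)$. By \eqref{eq:ode}, the difference $D=\Phi_s^{N_\rho}-\Phi_s$ is the unique solution on $[\rho,L]$ of
\begin{equation}\label{eq:duh}
D(r)=-\sum_\pm\int_\rho^re^{\pm s(r-y)}\,\Pi_\pm\bigl(\Sigma N\Phi_s+VD\bigr)(y)\,dy .
\end{equation}
We replace the exponentials by the group $U$. For $z\in\D$ set
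\begin{align*}
k^0(r)z&=-\sum_\pm\int_\rho^r\Pi_\pm\Sigma N(y)\,\bigl(U(\pm(r-y))z\bigr)(y)\,dy,\\
k^{j+1}(r)z&=-\sum_\pm\int_\rho^r\Pi_\pm V(y)\,k^j(y)\,U(\pm(r-y))z\,dy .
\end{align*}
These expressions are continuous in $(r,z)\in[\rho,L]\times\D$.

Because $N$ is off-diagonal, $k^0$ involves only the components $\eta(y,r-y)$ and $\xi(y,y-r)$ of $U(t)z$. These are the traces bounded in \eqref{eq:cone}, so
\[
|k^0(r)z|\le\|N\|_\infty\sqrt r\,\|z\|_r .
\]
Also $\|U(\pm(r-y))z\|_y\le\|z\|_r$ by \eqref{eq:cone}. Induction gives
\[
|k^j(r)z|\le\|N\|_\infty\sqrt r\;\frac1{j!}\Bigl(2\int_\rho^r|V|\Bigr)^j\|z\|_r .
\]
Hence $k_\rho=\sum_jk^j$ converges and extends to $X$. The bound at $r=2\rho$ follows from $\int_\rho^{2\rho}|V|\le C$.

Both $U(t)\Phi_s$ and $e^{st}\Phi_s$ solve $\dot z=Az$, so by \eqref{eq:cone} they agree on $(0,L-|t|]$. For $t=\pm(r-y)$, this interval contains $(0,y]$. Therefore $k_\rho(r)\Phi_s$ solves \eqref{eq:duh}.
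\end{proof}

\subsection{Summation toward the tip}

\begin{lemma}[Uniform bound]\label{lem:unif}
Fix $r\in(0,L]$ and let $r_j=2^{-j}r$. Then $\|k_{r_l}(r)\|_{\rm HS}^2\le Cr$, uniformly in $l$ and $r$.
\end{lemma}

\begin{proof}
By \eqref{eq:frame}, $\|k\|_{\rm HS}^2=\sum_n|ke_n|^2$ for every bounded $k:X\to\mathbb C^2$. Let $j(n)$ be the least $j\ge0$ with $r_j\le\rho_{i\omega_n}$. Put $j_*=\min(j(n),l)$ and $G_n=G_{i\omega_n}^N$. Variation of constants over successive dyadic intervals gives
\begin{equation}\label{eq:tele}
k_{r_l}(r)e_n=\sum_{j=1}^{j_*}G_n(r,r_{j-1})\,k_{r_j}(r_{j-1})e_n+G_n(r,r_{j_*})\,k_{r_l}(r_{j_*})e_n .
\end{equation}
For $1\le j\le j(n)$ we have $r_j>\rho_{i\omega_n}/2$. So \eqref{eq:G} gives $|G_n(r,r_j)|^2\le C2^{j\gamma}$ for $0\le j\le j(n)$. By Lemma~\ref{lem:trunc}, the $j$th term of the sum, viewed as a sequence in $n$, has squared $\ell^2$ norm at most $C2^{j\gamma}r_j$.

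The last term of \eqref{eq:tele} vanishes if $j_*=l$. Consider it on the set of $n$ with $j(n)=j<l$. There \eqref{eq:lip} gives
\[
|k_{r_l}(r_j)e_n|^2\le Cr_j^2Z(r_j)\,\sigma_n^2 .
\]
Now test \eqref{eq:frame} with $z=[1_{(0,r_j)},0]$. We have $\|z\|^2=m(r_j)$, and for these $n$ Lemma~\ref{lem:modes}(a) gives $|\jp{z,e_n}|\ge\sigma_nm(r_j)/2$. Hence
\[
\sum_{j(n)=j}\sigma_n^2\le\frac4{m(r_j)}\le\frac C{r_jZ(r_j)} .
\]
So this part also has squared $\ell^2$ norm at most $C2^{j\gamma}r_j$. By the triangle inequality and $\gamma<1$,
\[
\|k_{r_l}(r)\|_{\rm HS}\le C\sqrt r\sum_{j\ge0}2^{-j(1-\gamma)/2}\le C\sqrt r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Fix $r$. The operators $k_{r_l}(r)$ are uniformly bounded, and by Lemma~\ref{lem:modes}(a) they converge on every $\Phi_s$. So they converge on $X$, to an operator $k(r)$ with
\[
k(r)\Phi_s=\Phi_s^N(r)-\Phi_s(r),\qquad |k(r)z|\le C\sqrt r\,\|z\|_r .
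\]
By \eqref{eq:frame}, its kernel is the $L^2$-convergent series
\begin{equation}\label{eq:series}
\Gamma(r,y)=\sum_n\sigma_n^2\bigl(\Phi_{i\omega_n}^N(r)-\Phi_{i\omega_n}(r)\bigr)\Phi_{i\omega_n}(y)^* ,
\end{equation}
which vanishes for $y>r$.

Put $(\mathcal Sz)(r)=z(r)+k(r)z$, so that $\mathcal S\Phi_s=\Phi_s^N$. Iterating the bound on $k$ gives $\|(\mathcal S-I)^jz\|_r^2\le(Cr)^j\|z\|_r^2/j!$. Thus $\mathcal S$ is invertible on $X$, and $\|\mathcal S^{-1}z\|_r\le C\|z\|_r$.

The identity $(A+N)\mathcal S=\mathcal SA$ holds on the span of the $\Phi_s$. It bounds $\mathcal S$ there in the norm of $\D$. By density, $\mathcal S$ is bounded on $\D$, the identity holds on $\D$, and for $z\in\D$ the formula for $\mathcal Sz$ holds at every $r$.

To see that $\mathcal S\D=\D$, take $\zeta\in\D$ and choose $z\in\D$ with $Az=\mathcal S^{-1}(A+N)\zeta$. Then $\zeta-\mathcal Sz$ lies in $\ker(A+N)$, which is spanned by $\Phi_0^N=\mathcal S\Phi_0$.

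Now set $\T=\mathcal S^{-1}W$. Since $(\mathcal S^{-1}\zeta)(r)=\zeta(r)-k(r)\mathcal S^{-1}\zeta$, it has the stated form, with $K(r,\cdot)$ the kernel of $W(r)^{-1}k(r)\mathcal S^{-1}W$. The functions $\Phi_s^Q=\T^{-1}\Phi_s$ span a dense subspace, which gives uniqueness. For real $Q$ we have $\overline{\Phi_s^Q}=\Phi_{\bar s}^Q$, so uniqueness makes $\T$ real.
\end{proof}

Formula \eqref{eq:series} computes the kernel of $\mathcal S$ from ordinary differential equations. It is the counterpart of the Hankel-transform formula for Bessel kernels used in \cite{KT}.

\section{Least overshoot}\label{sec:over}

Let $M_\lambda^*$ be the infimum of the numbers $M$ such that every state in $H$ starts some motion with
\[
\|\mathbf u(t)\|_H\le Me^{-\lambda t}\|\mathbf u(0)\|_H,\qquad t\ge0 .
\]
No controller of any kind has overshoot below $M_\lambda^*$. In particular, $M_\lambda^*\le M_\lambda$.

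\begin{theorem}[Overshoot]\label{thm:over}
Under the assumptions of Theorem~\ref{thm:rapid}, the following hold for $\lambda\ge2$, with constants independent of $\lambda$.
\begin{enumerate}
\item[(a)] $C^{-1}e^{2L\lambda}\le M_\lambda^*\le M_\lambda\le C\lambda^Ce^{2L\lambda}$.
\item[(b)] If $a$ has order $\mu$, then
\[
M_\lambda\asymp M_\lambda^*\asymp h(\lambda)\,e^{2L\lambda},\qquad
h(\lambda)=\begin{cases}\lambda^{(1-\mu)/(2-\mu)},&0<\mu<1,\\ \sqrt{\ln\lambda},&\mu=1,\\ 1,&1<\mu<2.\end{cases}
\]
\end{enumerate}
\end{theorem}

The map $\T_0\R$ does not depend on $\lambda$, and it carries motions to solutions of $\dot z=Az$. Let $\E_\lambda$ be the operator of Theorem~\ref{thm:kernel} for the matrix $\lambda I$, so that $\E_\lambda\Phi_s=\Phi_{s+\lambda}$. Comparing values on the modes gives $\T_\lambda=\E_\lambda\T_0$ and $\E_\lambda^{-1}=\E_{-\lambda}$. It therefore suffices to prove the lower bounds for $\dot z=Az$, and to bound $\E_{-\lambda}U(t)\E_\lambda$ on $\D$ uniformly in $t$.

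\subsection{Lower bound for every control}

We focus a wave on the tip just before the control can arrive there. Fix $\rho\in(0,L)$ and put
\[
t_0=L-\rho,\qquad R_\rho=\frac1{c_0}+\int_\rho^L\frac{dr}Z,\qquad
z_*=\Bigl[\frac{R_{\max(r,\rho)}}{R_\rho},\ 0\Bigr].
\]
Then $\|z_*\|_\D^2=1/R_\rho$. Let $z=[u,w]$ be a solution with $z(0)=U(-t_0)z_*$ and $\|z(t)\|_\D\le Me^{-\lambda t}R_\rho^{-1/2}$.

By \eqref{eq:cone}, $z(t_0)=z_*$ on $(0,\rho)$. So $P(t)=\int_0^\rho Zu(r,t)\,dr$ equals $m(\rho)$ at $t=t_0$, and it tends to $0$ as $t\to\infty$. Apply the second identity in \eqref{eq:cone} to difference quotients of $z$ in time. In the limit it gives $\|Az(t)\|_\rho\le\|Az(t+t_0)\|$. Hence
\[
|\dot P(t)|\le\sqrt{m(\rho)}\,\|Az(t)\|_\rho\le\sqrt{m(\rho)/R_\rho}\;Me^{-\lambda(t+t_0)} .
\]
Integrating over $(t_0,\infty)$ yields
\begin{equation}\label{eq:lower}
M\ge\lambda\sqrt{m(\rho)R_\rho}\;e^{2\lambda(L-\rho)} .
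\end{equation}

Take $\rho=L/\lambda$. By \eqref{eq:H}, $m(\rho)\int_\rho^{2\rho}Z^{-1}\asymp\rho^2$, which gives the lower bound in (a). If $a$ has order $\mu$, then
\[
\lambda^2m(\rho)R_\rho\asymp\lambda^{1-2\kappa}\int_{L/\lambda}^Lr^{-2\kappa}dr\asymp h(\lambda)^2,
\]
because $1-2\kappa=2(1-\mu)/(2-\mu)$. This gives the lower bound in (b).

\subsection{Upper bound for the backstepping feedback}

As in \cite{GHMXZ}, we use the Cauchy form of the transformation in an eigenbasis. By \eqref{eq:green},
\begin{equation}\label{eq:cauchy}
\jp{\E_{\pm\lambda}f_n,f_k}_\D=\frac{\beta_n^\pm\,\overline{\tau_k}}{\pm\lambda+i(\omega_n-\omega_k)},\qquad
\beta_n^\pm=\frac{\mathcal B\Phi_{i\omega_n\pm\lambda}}{\alpha_n},\quad\tau_k=\mathcal Cf_k .
\end{equation}

\emph{The Cauchy factor.} For $\Phi_{i\omega_n}=[u,w]$, the boundary condition reads $i\omega_nw(L)=-c_0u(L)$. Since $\inf|\omega_n|>0$, it gives $|u(L)|\asymp|\Phi_{i\omega_n}(L)|$. By Lemma~\ref{lem:modes}(c), $|\tau_n|=|\omega_nu(L)|/\alpha_n\asymp1$.

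Solutions of $\dot z=Az$ satisfy the classical multiplier identity
\[
\frac d{dt}\int_0^Lr\bigl(|\xi|^2-|\eta|^2\bigr)dr=L|z(L,t)|^2-\|z\|^2+4\Re\int_0^Lrp\,\xi\bar\eta\,dr .
\]
Here $rp$ is bounded. Integrate the identity over a unit time interval, for finite sums $z=AU(t)\sum\zeta_nf_n/\tau_n$. This gives
\begin{equation}\label{eq:ingham}
\int_T^{T+1}\Bigl|\sum\zeta_ne^{i\omega_nt}\Bigr|^2dt\le C\sum|\zeta_n|^2,\qquad T\in\mathbb R .
\end{equation}
Taking $T=0$, and $\zeta_n=1$ for the frequencies in a unit interval and $0$ otherwise, we obtain
\begin{equation}\label{eq:count}
\#\{n:\ \omega\le\omega_n\le\omega+1\}\le C,\qquad\omega\in\mathbb R .
\end{equation}
Since $(\lambda+i\omega)^{-1}=\int_0^\infty e^{-\lambda t-i\omega t}dt$, estimate \eqref{eq:ingham} also bounds the matrices with entries $(\pm\lambda+i(\omega_n-\omega_k))^{-1}$ on $\ell^2$, uniformly in $\lambda\ge1$. Consequently, on the closed span of any subfamily of the $f_n$, the norm of $\E_{\pm\lambda}$ is at most $C\sup|\beta_n^\pm|$, the supremum being over that subfamily.

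\emph{Part (a).} Let $s=i\omega\pm\lambda$ and $r_*=c_1/(1+2\lambda)$. We claim that
\begin{equation}\label{eq:claim}
|\Phi_s(r_*)|\le C|\Phi_{i\omega}(r_*)| .
\end{equation}
If $|\omega|\le\lambda$, both sides are comparable to $\sqrt{Z(r_*)}$ by Lemma~\ref{lem:modes}(a). Otherwise let $\rho=\rho_{i\omega}/2\le\min(r_*,\rho_s)$, and put $\Xi(y)=G_{i\omega}(r_*,y)\Phi_s(y)$ on $[\rho,r_*]$. By \eqref{eq:lip} and \eqref{eq:G},
\[
|\Xi(\rho)|\le\bigl(1+C\lambda\rho\,(r_*/\rho)^\gamma\bigr)|\Phi_{i\omega}(r_*)|,\qquad
|\Xi'(y)|\le C\lambda(r_*/y)^\gamma|\Xi(y)| .
\]
Since $\gamma<1$ and $\lambda r_*\le C$, Gronwall's inequality gives \eqref{eq:claim}.

On $[r_*,L]$, equation \eqref{eq:ode} and $|p|\le C/r$ give
\[
|\Phi_s(L)|\le C\lambda^Ce^{L\lambda}|\Phi_s(r_*)|,\qquad |\Phi_{i\omega}(r_*)|\le C\lambda^C|\Phi_{i\omega}(L)| .
\]
We also have $|\mathcal B\Phi_s|\le C\jp s|\Phi_s(L)|$. With \eqref{eq:claim} and Lemma~\ref{lem:modes}(c), this yields $|\beta_n^\pm|\le C\lambda^Ce^{L\lambda}$. Hence $\|\E_{\pm\lambda}\|\le C\lambda^Ce^{L\lambda}$ on $\D$, which proves (a).

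\emph{Part (b).} By \eqref{eq:power},
\[
|\beta_n^\pm|\le Ce^{L\lambda}\Bigl(\frac{\lambda+|\omega_n|}{\jp{\omega_n}}\Bigr)^{1-\kappa}.
\]
Split $e^{-L\lambda}\E_{\pm\lambda}=E_\pm^{\rm hi}+E_\pm^{\rm lo}$, according to whether the input mode has $|\omega_n|>\lambda$ or $|\omega_n|\le\lambda$. Then $\|E_\pm^{\rm hi}\|\le C$. For $\zeta=\sum\zeta_nf_n$ put
\[
|\zeta|_\lambda=\sum_{|\omega_n|\le\lambda}\Bigl(\frac\lambda{\jp{\omega_n}}\Bigr)^{1-\kappa}|\zeta_n| .
\]
This seminorm is invariant under $U(t)$. By \eqref{eq:count} and $\kappa>0$,
\[
\sum_{|\omega_n|\le\lambda}\Bigl(\frac\lambda{\jp{\omega_n}}\Bigr)^{2-2\kappa}\le C\lambda h^2,\qquad
\sum_{|\omega_n|\le\lambda}\Bigl(\frac\lambda{\jp{\omega_n}}\Bigr)^{1-\kappa}\le C\lambda,\qquad
\sum_k\frac1{(\lambda+|\omega_k|)^2}\le\frac C\lambda .
\]
By \eqref{eq:cauchy}, the $k$th coefficient of $E_\pm^{\rm lo}\zeta$ has modulus at most $C|\zeta|_\lambda/(\lambda+|\omega_k|)$. The three sums therefore give, in turn,
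\[
|\zeta|_\lambda\le C\sqrt\lambda\,h\,\|\zeta\|_\D,\qquad
|E_\pm^{\rm lo}\zeta|_\lambda\le C|\zeta|_\lambda,\qquad
\|E_\pm^{\rm lo}\zeta\|_\D\le C\lambda^{-1/2}|\zeta|_\lambda .
\]
Thus $\|E_\pm^{\rm lo}\|\le Ch$. The product of the two low parts also costs only one factor $h$:
\[
\|E_-^{\rm lo}U(t)E_+^{\rm lo}\zeta\|_\D\le C\lambda^{-1/2}|E_+^{\rm lo}\zeta|_\lambda\le C\lambda^{-1/2}|\zeta|_\lambda\le Ch\|\zeta\|_\D .
\]
Adding the four products gives $\|\E_{-\lambda}U(t)\E_\lambda\|\le Che^{2L\lambda}$. This completes the proof of Theorem~\ref{thm:over}. \hfill$\square$

\begin{remark}
For the uniform chain, $\R$ is an isometry, $m(\rho)=\rho^2/4$ and $R_\rho\ge2\ln(2/\rho)$. With $\rho=1/(2\lambda)$, inequality \eqref{eq:lower} shows that every control has overshoot at least
\[
\frac1{4e}\,e^{4\lambda}\sqrt{2\ln(4\lambda)} .
\]
By Remark~\ref{rem:same}, the feedback of \cite{K} attains this order.
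\end{remark}

\section{Finite-time stabilization}\label{sec:finite}

A \emph{static closed loop} is a real $C_0$ semigroup $S$ on $H$ whose orbits are motions. This includes every linear time-invariant state feedback, bounded or not, that is well posed on $H$.

\begin{theorem}[Finite time]\label{thm:finite}
Let $a$ have order $\mu\in(0,2)$, and let $b,c,d\in L^\infty$.
\begin{enumerate}
\item[(a)] If $\mu\le1$ or $\mu\ge3/2$, no static closed loop satisfies $\sup_te^{\lambda t}\|S(t)\|<\infty$ for all $\lambda$. In particular, none vanishes in finite time.
\item[(b)] If $1<\mu<3/2$, some static closed loop has $S(2L)=0$. Its generator is the restriction of $\mathcal P$ to the kernel of one functional that is continuous in the graph norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Conjugating by $\T_0\R$, we work with $\dot z=Az$ on $\D$. The range $1<\mu<3/2$ corresponds to $1/2<\kappa<3/2$.

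(a) Suppose that $S$ decays at every rate. Its generator $\mathcal G$ is a restriction of $A|_{\D_2}$, and its spectrum is empty. Since $\ker A$ is spanned by $\Phi_0$, the relation
\[
z-\mathcal G^{-1}Az=\ell(z)\Phi_0
\]
defines a functional $\ell$ on $\D_2$. It is continuous in the graph norm, and $\ker\ell=D(\mathcal G)$.

The function $\Delta(s)=\ell(\Phi_s)$ is entire, and it is of exponential type by \eqref{eq:power}. It has no zeros, because $\mathcal G$ has no eigenvalues. It is real on $\mathbb R$, and $\Delta(0)=1$. By Hadamard's factorization, $\Delta(s)=e^{\tau s}$ with $\tau$ real. Hence $|\Delta(i\omega)|=1$.

Since $\Phi_0-\Phi_s/\Delta(s)\in\ker\ell$, we have
\[
(i\omega-\mathcal G)^{-1}\Phi_0=\frac1{i\omega}\Bigl(\Phi_0-\frac{\Phi_{i\omega}}{\Delta(i\omega)}\Bigr).
\]
The left side is the Fourier transform of $S(\cdot)\Phi_0\in L^2(0,\infty;\D)$. By Plancherel's theorem and \eqref{eq:power}, $\int_1^\infty\omega^{-2\kappa}d\omega<\infty$. Thus $\kappa>1/2$.

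Next, $\ell A_0^{-1}$ is bounded on $\D$, and its value on $f_n$ has modulus $1/(|\omega_n|\alpha_n)$. So $\sum\jp{\omega_n}^{2\kappa-4}<\infty$. The numbers $\omega_n^2$ are the eigenvalues of the form $\int Z|u'|^2+c_0|u(L)|^2$ on $L^2(Z\,dr)$. By the min-max principle, with test functions in $H_0^1(L/2,L)$, the $j$th positive frequency is at most $Cj$. Hence $\sum\jp{\omega_n}^{-1}=\infty$, which forces $\kappa<3/2$.

(b) We parameterize solutions by the trajectory $Y$ of the tip, following \cite{PR}, and realize the closed loop as a shift, as in the canonical forms of \cite{Rus}. For $Y\in C_c^\infty(\mathbb R)$ let
\[
\mathcal FY=\frac1{2\pi}\int\hat Y(\omega)\Phi_{i\omega}\,d\omega,\qquad z_Y(t)=\mathcal F\bigl(Y(t+\cdot)\bigr).
\]
By \eqref{eq:power} and the Paley--Wiener--Schwartz theorem, $\mathcal F$ is a $\D$-valued distribution supported in $[-L,L]$. Moreover $\mathcal F(\vartheta e^{s\,\cdot})=\Phi_s$ for any cutoff $\vartheta\in C_c^\infty$ equal to $1$ near $[-L,L]$.

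The function $z_Y$ solves $\dot z=Az$ and has compact support in time. By \eqref{eq:green}, Plancherel's theorem and \eqref{eq:power},
\[
\|\mathcal FY\|_\D^2=2\Re\int_{-\infty}^0\mathcal Bz_Y\,\overline{\mathcal Cz_Y}\,dt\le C\|Y\|_{H^{1-\kappa}(\mathbb R)}^2 .
\]
So $\mathcal F$ extends to $H^{1-\kappa}(\mathbb R)$, and $z_Y$ is a solution for every $Y$ in that space.

Multiplication by the indicator of an interval or a half-line is bounded on $H^\sigma(\mathbb R)$ when $|\sigma|<1/2$ (see \cite{Str}, and use duality for $\sigma<0$). This applies to $\sigma=1-\kappa$. Let $\Pi$ be multiplication by $1_{(-L,L)}$, and let $\mathcal Y=\Pi H^{1-\kappa}(\mathbb R)$. The parts of $Y$ on $(L,\infty)$ and $(-\infty,-L)$ are limits of translates supported away from $[-L,L]$. Hence $\mathcal F=\mathcal F\Pi$. We show that $\mathcal F:\mathcal Y\to\D$ is bijective.

For surjectivity, given $\zeta=\sum\zeta_nf_n$, put $Y=\vartheta\sum\zeta_n\alpha_n^{-1}e^{i\omega_nt}$. We have
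\[
\jp\omega^{1-\kappa}\alpha_n^{-1}|\hat\vartheta(\omega-\omega_n)|\le C\jp{\omega-\omega_n}^{-2}.
\]
By \eqref{eq:count} and Schur's test, the series converges in $H^{1-\kappa}$. Then $\mathcal F\Pi Y=\zeta$.

For injectivity, let $Y\in\mathcal Y$ and $\mathcal FY=0$. By \eqref{eq:cone}, $z_Y$ vanishes for $r+|t|<L$. Let $Y_\epsilon$ be a mollification of $Y$ at scale $\epsilon$. Then $z_{Y_\epsilon}=[u,w]$ vanishes for $r+|t|<L-\epsilon$. Since $|\Phi_{i\omega}|\le C\sqrt Z$, dominated convergence gives $u(r,t)\to Y_\epsilon(t)$ as $r\to0$. So $Y$ is supported in $\{-L,L\}$, and $Y=0$ because $1-\kappa>-1/2$.

The maps $Y\mapsto\Pi\,Y(t+\cdot)$ form a $C_0$ semigroup on $\mathcal Y$ that vanishes at $t=2L$. Its conjugate by $\mathcal F$ is real and has the orbits $z_Y$, so it is the required closed loop. The description of its generator follows as in the first paragraph of (a).
\end{proof}

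\section{Conclusions}

Volterra backstepping does not need the special form of the heavy chain. A bounded ratio $xa'/a$ with upper limit below $2$ at the tip suffices, whatever bounded destabilizing terms are present. For coefficients of order $\mu$, the resulting feedback has the least possible overshoot up to a constant factor, and the chain lies at the excluded endpoint of the range in which static linear feedback reaches rest in finite time.

Two limits of these results should be noted. Under \eqref{eq:A} alone, the upper and lower overshoot bounds differ by a power of $\lambda$. Theorem~\ref{thm:finite}(a) says nothing about dynamic, time-varying or nonlinear controllers.

\appendix
\section{Proof of Lemma \ref{lem:modes}}

(a) Let $\hat Q$ be the matrix of $Q$ in the variables $f=(u,w)$. We solve
\[
f=(1,0)+\mathcal V\bigl((s-\hat Q)f\bigr),\qquad
\mathcal V(f_1,f_2)=\Bigl(\int_0^rf_2,\ \frac1Z\int_0^rZf_1\Bigr).
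\]
By \eqref{eq:H}, $\mathcal V$ has norm at most $Cr$ on $L^\infty(0,r)^2$. Choose $c_1$ so small that $\mathcal V(s-\hat Q)$ has norm at most $1/3$ on $L^\infty(0,\rho_s)^2$. The Neumann series then gives a solution with $|f-(1,0)|\le1/2$, and subtracting two such equations gives \eqref{eq:lip}. Continue the solution to $(0,L]$ by \eqref{eq:ode}. The construction is locally uniform in $s$, so the result is entire.

The operator $\mathcal V1_{(0,\rho)}$ has norm at most $\rho+\sup_rm(\min(r,\rho))/Z(r)$. This tends to $0$ with $\rho$, since $m/Z\le Cr$ and $1/Z$ is locally bounded on $(0,L]$. The convergence of the truncations follows.

The Wronskian of two solutions of \eqref{eq:ode} is a constant multiple of $\exp(-\int_0^r\operatorname{tr}\Sigma Q)$. If both lie in $\D$, it tends to $0$ at the tip by Lemma~\ref{lem:energy}(a). So the two are proportional.

(b) Choose $C_2$ so that $\epsilon=p_0/(2s)$ satisfies $|\epsilon|\le1/2$ for $r\ge C_2/|s|$. Between $\rho_s/2$ and $\min(L,C_2/|s|)$, the ratio of the endpoints is bounded. There $\int|p|\le C$, and Gronwall's inequality applies directly to \eqref{eq:ode}.

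For $r\ge C_2/|s|$ we use a standard substitution of asymptotic integration \cite{HaL}, namely $\Phi=(I+\epsilon J)\Xi$. Since $s\epsilon(\Sigma J-J\Sigma)=p_0\Sigma J$, the term in $p_0$ cancels, leaving
\[
\Xi'=\bigl(s\Sigma-q\Sigma J+B\bigr)\Xi,\qquad |B|\le C\Bigl(1+\frac1{|s|r^2}\Bigr).
\]
The integral of $|B|$ over this range is bounded. Gronwall's inequality, in both directions, and \eqref{eq:H} give \eqref{eq:G}.

(c) By (b), $|\Phi_{i\omega}(r)|\asymp|\Phi_{i\omega}(L)|$ on $[L/2,L]$, and $|\Phi_{i\omega}(r)|^2\le Cr^{-\gamma}|\Phi_{i\omega}(L)|^2$ on $[\rho,L]$, where $\rho=\rho_{i\omega}$. By (a),
\[
\|\Phi_{i\omega}\|_\rho^2\le Cm(\rho)\le C\rho\,|\Phi_{i\omega}(\rho)|^2\le C|\Phi_{i\omega}(L)|^2 .
\]
Hence $\|\Phi_{i\omega}\|\asymp|\Phi_{i\omega}(L)|$. The norm of $\D$ is equivalent to the graph norm of $A$, so $\|\Phi_s\|_\D\asymp\jp s\|\Phi_s\|$.

If $a$ has order $\mu$, then (a) and (b) with $\gamma=0$ give
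\[
|\Phi_s(r)|\le C\min(r,\rho_s)^\kappa e^{r|\Re s|},
\]
with a matching lower bound for imaginary $s$. The remaining claims follow. \hfill$\square$

\end{document}
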